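\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Core Characterization\\ in Block Building with Submodular Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the main result of Mamageishvili, Schlegel, Sudakov and Sui on how one validator and finitely many searchers divide the value of a block. For submodular value, it says that a division of the whole value is in the core exactly when every searcher gets between zero and her marginal contribution. We prove this from the definitions, with no auxiliary lemma, by applying one submodular inequality to a largest blocking coalition. The argument avoids the bound on sums of marginal contributions on which the original proof and the classical telescoping proof both rest. We also show that the inequalities it can call on form a smallest family of submodular inequalities that implies the result.
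\end{abstract}

\section{Introduction}

On a blockchain such as Ethereum, \emph{searchers} find profitable bundles of transactions, and a \emph{validator} decides which of them enter the next block. The searchers can earn nothing without the validator, who in turn can play them off against each other. Mamageishvili, Schlegel, Sudakov and Sui~\cite{MSSS} treat this situation as a cooperative game and use the core to predict who is paid what.

Their main result~\cite[Proposition~1]{MSSS} assumes that value is submodular in the set of searchers. Under this assumption, the core is obtained by paying each searcher any amount between zero and her marginal contribution to the best block, and leaving the rest to the validator. Their analysis of truthful mechanisms and of random opportunities builds on this description.

In this note, we give a simpler proof of the full statement (Proposition~\ref{main}). The necessity of the bounds is immediate, and there we argue as~\cite{MSSS} do. For sufficiency, suppose that the bounds hold. A searcher who joins a coalition containing the validator then brings in at least what she is paid. Hence a blocking coalition stays blocking when it grows. Since the coalition of all players does not block, no coalition does.

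We then check that this argument makes no superfluous use of the hypothesis. With $n$ searchers it needs $2^n-n-1$ of the inequalities that define submodularity, and no smaller family of them implies the result (Proposition~\ref{count}). The proof of Proposition~\ref{main} does not depend on this count.

\subsection{Glossary of Terms}

Three terms are used repeatedly.
\begin{enumerate}
\item {\bf Grand coalition:} The validator together with all searchers.
\item {\bf Marginal contribution:} The value that the grand coalition loses when a given searcher leaves it.
\item {\bf Blocking coalition:} A set of players who can produce strictly more on their own than they are paid in total. The term is unrelated to the blocks of the chain.
\end{enumerate}

\subsection{Related Literature}

This description of the core is older than its application to block building. Muto, Nakayama, Potters and Tijs~\cite{MNPT} obtain it for big boss games. Their hypotheses include that a group's marginal contribution is at least the sum of those of its members. Bikhchandani and Ostroy~\cite{BO} show that this group inequality, known in auctions as ``buyers are substitutes'', holds exactly when the Vickrey payoffs are in the core. Maniyar~\cite{Maniyar} recently used the same condition to describe the core and select a fair point in it.

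When the hypothesis is submodularity, the proofs we know of first establish the group inequality. The shortest of them is the telescoping argument of Ausubel and Milgrom~\cite{AM} for package auctions, which is the closest earlier work. Karaca, Sessa, Walton and Kamgarpour~\cite{KSWK} treat reverse auctions. In~\cite[Lemma~1]{MSSS} the inequality is proved by induction, and it is also a separate lemma in the job matching model of Bikhchandani and Mishra~\cite[Lemma~2]{BM}. Section~\ref{comparison} compares our proof with those of~\cite{MSSS} and~\cite{AM}.

The fact behind our argument is standard in submodular optimization. Subtracting the marginal contributions from a submodular function leaves a monotone function, as in Cunningham's decomposition~\cite{Cunningham}. Similarly, a local maximizer of a submodular function is at least as good as each of its subsets; see Feige, Mirrokni and Vondr\'ak~\cite{FMV}. We invoke neither result, and we claim neither this idea nor the characterization as new. Our contribution is the direct argument on blocking coalitions.

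\section{Example and Model}

We first show on a small instance how a blocking coalition grows, and then fix the notation.

\subsection{Example}

Three searchers compete for two opportunities, with the values below. Each opportunity can be used once, and the block has room for both.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & $o_1$ & $o_2$ \\ \hline
$s_1$ & $5$ & $0$ \\ \hline
$s_2$ & $3$ & $2$ \\ \hline
$s_3$ & $0$ & $4$ \\ \hline
\end{tabular}
\end{center}

The best block is worth $9$, and the marginal contributions are $2$, $0$ and $2$. Suppose that the searchers are paid $3$, $0$ and $2$, and the validator $4$. The validator and $s_2$ block, since they can produce $5$ and are paid $4$. Searcher $s_3$ is paid no more than her marginal contribution, and the coalition still blocks after she joins: it can produce $7$ and is paid $6$. The growth stops only at $s_1$, who is paid more than her marginal contribution.

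\subsection{Model}

The setting is that of~\cite{MSSS}. The players are a finite set $\mathcal{S}$ of searchers and a validator $V\notin\mathcal{S}$. For $A\subseteq\mathcal{S}$, let $\bar v(A)\geq 0$ be the highest total value that $V$ and the searchers in $A$ can obtain from a block built from their bundles. Utility is transferable, and coalitions have the values
$$v(A\cup\{V\})=\bar v(A),\qquad v(A)=0\qquad\text{for }A\subseteq\mathcal{S}.$$
How $\bar v$ arises from blocks plays no role below, so externalities and active validators are covered. We need neither monotonicity nor $\bar v(\emptyset)=0$. Our only assumption on $\bar v:2^{\mathcal{S}}\to\mathbb{R}_+$ is the following.

\medskip
\noindent{\bf Submodularity}: For all $T,U\subseteq\mathcal{S}$,
\begin{equation}\label{submod}
\bar v(T)+\bar v(U)\geq \bar v(T\cup U)+\bar v(T\cap U).
\end{equation}

\begin{definition}
Let $x\in\mathbb{R}^{\mathcal{S}\cup\{V\}}$. A coalition $C\subseteq\mathcal{S}\cup\{V\}$ is \emph{paid} $\sum_{j\in C}x_j$, and it \emph{blocks} $x$ if it is paid less than $v(C)$. The vector $x$ is in the \emph{core} if the grand coalition is paid exactly $\bar v(\mathcal{S})$ and no coalition blocks $x$.
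\end{definition}

In~\cite{MSSS}, payoffs are also required to be non-negative. This gives the same core, because a player with a negative payoff blocks on her own.

\section{Analysis}

We now state and prove the characterization of~\cite{MSSS}.

\begin{proposition}\label{main}
Let $\bar v:2^{\mathcal{S}}\to\mathbb{R}_+$ be submodular. A vector $x$ is in the core if and only if $x_V=\bar v(\mathcal{S})-\sum_{i\in\mathcal{S}}x_i$ and
$$0\leq x_i\leq \bar v(\mathcal{S})-\bar v(\mathcal{S}\setminus\{i\})\qquad\text{for all }i\in\mathcal{S}.$$
\end{proposition}

\begin{proof}
The equation says that the grand coalition is paid exactly its value. Given this, the lower bound says that $\{i\}$ does not block, and the upper bound says that the coalition of all players but $i$, which is paid $\bar v(\mathcal{S})-x_i$, does not block. So the conditions are necessary.

Conversely, suppose that they hold and that some coalition blocks. Take a largest one. It has the form $A\cup\{V\}$ with $A\subseteq\mathcal{S}$, since searchers alone have value $0$ and are paid at least $0$. It omits some searcher $i$, since the grand coalition does not block. The sets $A\cup\{i\}$ and $\mathcal{S}\setminus\{i\}$ have union $\mathcal{S}$ and intersection $A$, so~\eqref{submod} gives
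\begin{equation}\label{step}
\bar v(A\cup\{i\})-\bar v(A)\;\geq\;\bar v(\mathcal{S})-\bar v(\mathcal{S}\setminus\{i\})\;\geq\; x_i.
\end{equation}
Adding $i$ thus raises the coalition's value at least as much as its pay. This yields a larger blocking coalition, a contradiction.
\end{proof}

In the example, the core therefore consists of the vectors with $x_{s_1},x_{s_3}\in[0,2]$, $x_{s_2}=0$ and $x_V=9-x_{s_1}-x_{s_3}$.

\subsection{Comparison with Earlier Proofs}\label{comparison}

The proofs in~\cite{MSSS} and~\cite{AM} rewrite the core constraint of $A\cup\{V\}$ in terms of the searchers outside $A$, add up the bounds on their payoffs, and conclude with the group inequality
\begin{equation}\label{group}
\sum_{i\in\mathcal{S}\setminus A}\bigl(\bar v(\mathcal{S})-\bar v(\mathcal{S}\setminus\{i\})\bigr)\leq \bar v(\mathcal{S})-\bar v(A).
\end{equation}
To obtain~\eqref{group}, the proof in~\cite{MSSS} passes from submodularity to decreasing marginal values and generalizes the claim from $\mathcal{S}$ to every superset of $A$. It then runs an induction in which each step compares two sums term by term. The proof in~\cite{AM} orders the missing searchers and forms the resulting chain of coalitions from $A$ to $\mathcal{S}$. It bounds each term of~\eqref{group} by an increment along the chain and telescopes.

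The proof above needs no group inequality, no ordering or chain, and no sum of marginal contributions. It considers one coalition and one searcher, and~\eqref{step} is its only estimate.

\begin{remark}
Choosing a largest blocking coalition is a form of induction, and unrolling it recovers the chain of~\cite{AM}. The gain over that already short proof is therefore modest: it removes an intermediate statement and its bookkeeping, while the underlying use of submodularity is the same. Inequality~\eqref{group} now follows from Proposition~\ref{main}. It is the core constraint of $A\cup\{V\}$ when every searcher is paid her marginal contribution.
\end{remark}

\subsection{The Inequalities That Are Needed}

The next result shows that the characterization cannot be derived from fewer instances of~\eqref{submod}. Call a family of pairs $(T,U)$ \emph{sufficient} if the equivalence in Proposition~\ref{main} holds for every $\bar v:2^{\mathcal{S}}\to\mathbb{R}_+$ that satisfies~\eqref{submod} for the pairs in the family.

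\begin{proposition}\label{count}
Let $n:=|\mathcal{S}|$. A smallest sufficient family has $2^n-n-1$ pairs. The same is true if only monotone functions $\bar v$ are considered.
\end{proposition}

\begin{proof}
There are $2^n-n-1$ sets $A\subseteq\mathcal{S}$ that omit at least two searchers. For each of them, fix one searcher $i\notin A$ and take the pair $(A\cup\{i\},\mathcal{S}\setminus\{i\})$. The proof of Proposition~\ref{main} works with these pairs alone, because the first inequality in~\eqref{step} is an identity when $A$ omits only one searcher.

For the lower bound, fix a set $A$ that omits at least two searchers. It is enough to show that every sufficient family contains a pair with intersection $A$. Let $h(T)=1$ if $T\supsetneq A$ and $h(T)=0$ otherwise, and put
$$\bar v(T):=|T|+1-h(T).$$
This function is non-negative and monotone. For it, \eqref{submod} reads
$$h(T)+h(U)\leq h(T\cup U)+h(T\cap U).$$
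Since $h(T\cup U)\geq\max\{h(T),h(U)\}$, this can fail only if $h(T)=h(U)=1$ and $h(T\cap U)=0$, which forces $T\cap U=A$.

We have $\bar v(\mathcal{S})=n$. Searchers outside $A$ have marginal contribution $1$, and searchers in $A$ have non-negative marginal contribution. Pay $1$ to each searcher outside $A$, pay $0$ to each searcher in $A$, and pay $|A|$ to the validator. This vector satisfies the equation and the bounds in Proposition~\ref{main}. However, $A\cup\{V\}$ blocks it, being paid $|A|$ and having value $|A|+1$. Hence a family with no pair intersecting in $A$ is not sufficient.
\end{proof}

\section{Conclusion}

With one validator and submodular value, the description of the core in~\cite{MSSS} comes down to a single observation: a blocking coalition that contains the validator can take in any searcher who is paid at most her marginal contribution, and it will still block. Applied to a largest blocking coalition, this proves the result directly from the definitions, using as few of the submodular inequalities as possible.

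\begin{thebibliography}{9}

\bibitem{AM}
L.~M. Ausubel and P.~R. Milgrom.
Ascending auctions with package bidding.
\emph{Frontiers of Theoretical Economics}, 1(1), Article~1, 2002.

\bibitem{BM}
S.~Bikhchandani and D.~Mishra.
Strategy-proof and efficient job matching with participation constraints.
arXiv:2605.01715, 2026.

\bibitem{BO}
S.~Bikhchandani and J.~M. Ostroy.
The package assignment model.
\emph{Journal of Economic Theory}, 107(2):377--406, 2002.

\bibitem{Cunningham}
W.~H. Cunningham.
Decomposition of submodular functions.
\emph{Combinatorica}, 3(1):53--68, 1983.

\bibitem{FMV}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak.
Maximizing non-monotone submodular functions.
\emph{SIAM Journal on Computing}, 40(4):1133--1153, 2011.

\bibitem{KSWK}
O.~Karaca, P.~G. Sessa, N.~Walton, and M.~Kamgarpour.
Designing coalition-proof reverse auctions over continuous goods.
arXiv:1711.06774, 2017.

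\bibitem{MSSS}
A.~Mamageishvili, C.~Schlegel, B.~Sudakov, and D.~Sui.
Searcher competition in block building.
arXiv:2407.07474, 2024. Revised September 2025.

\bibitem{Maniyar}
K.~Maniyar.
Fair combinatorial auctions.
arXiv:2611.11143, 2026.

\bibitem{MNPT}
S.~Muto, M.~Nakayama, J.~Potters, and S.~Tijs.
On big boss games.
\emph{The Economic Studies Quarterly}, 39(4):303--321, 1988.

\end{thebibliography}

\end{document}
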